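# Sharp Information-Theoretic Thresholds for Recovering the Permutations in a Deep Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many labelled samples are needed to recover exactly $d$ unknown permutations of $r$ units, one in each layer of a fully-connected network of width $p$. Yang and Honorio (2020) used such a family to prove a lower bound of $\Omega(dr\log r+p)$. Their network is linear, its permutations are not identifiable, and their bound for prediction loses the factor $d$. We place known Gaussian layers and a smooth odd nonlinearity, such as tanh, between the permutations. For every fixed depth and $r$ proportional to $p$, we prove that the probability of exact recovery jumps from $0$ to $1$ at $\beta^*r\log r$ samples, with $\beta^*$ explicit. The optimal excess risk vanishes at the same point. Below the threshold it is an explicit step function, and layers are learned whole, starting from the input. As the depth grows, the ratio of the threshold to Fano's counting bound tends to one exponentially fast.

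## 1 Introduction

**Motivation.** Most sample complexity results for deep networks are upper bounds (Bartlett et al, 2017), (Neyshabur et al, 2018). Yang and Honorio (2020) approached the question from below. They put an unknown permutation of $r$ units in each of $d$ layers and applied Fano's inequality. They obtained $\Omega(dr\log r+p)$ for exact recovery and $\Omega(r\log r+p)$ for a positive excess risk.

The two bounds differ because the data in their model depend only on the product of the permutations. For the same reason, no sample size permits exact recovery when $d,r\ge2$. This leaves open whether the count $(r!)^d$ measures the real cost of depth. If the layers do not collapse, is the counting bound attained? Is prediction then cheaper than recovery?

**Contribution.** We answer both questions for permutations separated by known random layers and a nonlinear activation. Exact recovery has a sharp threshold at every depth (Theorem 3.1). Prediction has the same threshold, and we compute the whole learning curve (Theorem 3.2). The counting bound is attained, constant included, as the depth grows (Theorem 3.3).

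Two new estimates carry the proof. The first is a Gaussian approximation for deep networks that holds for all $e^{\Theta(p\log p)}$ hypotheses at once. The second shows that any $m$ wrong connections, in any layers, change the label with probability at least $c\sqrt{m/p}$, provided $m/p$ is small.

The results are asymptotic in $p$ at fixed depth. They are information-theoretic, and we do not give an efficient decoder.

## 2 Preliminaries

### 2.1 Fully-connected feed-forward neural network

For $x\in\mathbb R^p$, let
$$h_0=x,\qquad u_k=W_kh_{k-1},\qquad h_k=\phi(u_k)\quad(1\le k\le d),\qquad f(x)=\langle w,h_d\rangle .$$
Throughout, $g$ is a standard normal variable. The activation $\phi$ is odd, nonlinear and $C^2$. Its first two derivatives are bounded, $\phi'\neq0$ almost everywhere, and $\mathbb E\phi(g)^2=1$. A suitably scaled tanh or erf of any slope qualifies.

The dataset $S$ consists of $n$ independent pairs $(x,y)$. The input is $x\sim N(0,I_p)$. The label is $\operatorname{sign}f(x)$, flipped with probability $\eta\in[0,1/2)$.

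### 2.2 A network with hidden permutations

A *wiring* is a tuple $\Pi=(\Pi_1,\dots,\Pi_d)$ with $\Pi_k=\operatorname{diag}(R_k,I_{p-r})$, where $R_k$ is an $r\times r$ permutation matrix. We set
$$W_k=G_k\Pi_k .$$
The matrices $G_k$ have independent $N(0,1/p)$ entries, and $w$ is independent and uniform on $\{\pm p^{-1/2}\}^p$. The learner knows $G_1,\dots,G_d$ and $w$, but not $\Pi$.

Some mixing between the permutations is necessary. A coordinatewise activation commutes with permutations, so without the $G_k$ only their product would matter.

### 2.3 Minimax framework

Nature draws $\Pi$ uniformly. For a decoder $\hat\Pi$ and a classifier $\hat y$, both computed from $S$ and the known weights, define
$$\xi_1(\hat\Pi)=\mathbb P(\hat\Pi\ne\Pi),\qquad \xi_2(\hat y)=\mathbb P(\hat y(x)\ne y)-\eta ,$$
where $(x,y)$ is a fresh sample. These probabilities include the randomness of the known weights.

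Maximum likelihood, with ties broken uniformly, minimizes $\xi_1$. The wirings form a group that preserves the law of the $G_k$, so this decoder has the same error for every true wiring. It is therefore also minimax.

## 3 Information-Theoretic Sample Complexity Threshold

### 3.1 Notation for the theorems

We fix $d\ge1$, $\alpha\in(0,1]$ and $\beta>0$, and let $p\to\infty$ with
$$r=\lfloor\alpha p\rfloor,\qquad R=r\log r,\qquad n/R\to\beta .$$

Let $a=\mathbb E\phi'(g)$ and $b=\sqrt{1-a^2}>0$, and write $\phi(t)=at+b\psi(t)$. For standard normal $g_1,g_2$ with correlation $t$, put
$$\lambda(t)=\mathbb E\psi(g_1)\psi(g_2),\qquad \kappa(t)=\mathbb E\phi(g_1)\phi(g_2)=a^2t+b^2\lambda(t).$$
These are the dual activations of (Daniely et al, 2016). The Hermite expansion shows that $\lambda$ is a convex combination of $t^3,t^5,\dots$.

Let $H$ be the binary entropy in nats and $\Phi$ the normal distribution function. Put $J(1)=0$, and for $0\le q<1$,
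$$J(q)=\mathbb E\,H\Big(\eta+(1-2\eta)\Phi\big(g\sqrt{q/(1-q)}\big)\Big)-H(\eta).$$
This is the information that a label carries about a standard normal output when an independent component of variance $q$ is already known. In particular $J(0)=\log2-H(\eta)$ is the capacity of the label channel.

Finally, let $N_0=q_0=1$ and
$$N_\ell=(1-\alpha)\kappa(N_{\ell-1}),\qquad q_\ell=a^2q_{\ell-1}+b^2\lambda(N_\ell),\qquad J_\ell=J(q_\ell).$$
The number $q_\ell$ will be the predictable variance of $f$ when the last $\ell$ permutations are unknown.

### 3.2 Main Theorems

**Theorem 3.1 (Threshold for exact recovery).** *Let*
$$\beta^*=\max_{1\le\ell\le d}\ \frac{\ell}{J_\ell}.$$
*If $\beta>\beta^*$, maximum likelihood has $\xi_1\to0$. If $\beta<\beta^*$, every decoder has $\xi_1\to1$.*

**Theorem 3.2 (Excess risk and partial recovery).** *For every $\beta$,*
$$\mathbb I(\Pi;S\mid G_1,\dots,G_d,w)/R\to\min_{0\le\ell\le d}(d-\ell+\beta J_\ell).$$
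*Suppose that the minimizer $\ell$ is unique, as it is for all but finitely many $\beta$. Then:*

1. *$\inf_{\hat y}\xi_2(\hat y)\to\frac{1-2\eta}{\pi}\arccos\sqrt{q_\ell}$.*
2. *Some decoder recovers an expected fraction $1-o(1)$ of the rows of each of $R_1,\dots,R_{d-\ell}$.*
3. *Every decoder recovers an expected fraction $o(1)$ of the rows of each remaining $R_k$.*

**Remark 1.** For $\beta<\beta^*$, every minimizer has $\ell\ge1$, and so $q_\ell<1$. The optimal risk is monotone in $n$, which covers the exceptional values of $\beta$. Thus the excess risk is bounded away from zero below $\beta^*$ and vanishes above it. Prediction and exact recovery have the same threshold.

**Theorem 3.3 (Tightness of the counting bound).** *Suppose that $\alpha=1$, or that $d$ is large enough in terms of $\phi,\alpha,\eta$. Then $\beta^*=d/J_d$, and $\ell=d$ for every $\beta<\beta^*$. For $r=p$ the threshold is*
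$$n^*=\frac{d\,p\log p}{J(a^{2d})}.$$
*For every $\alpha$ there is $c>0$ such that $\beta^*=(1+O(e^{-cd}))\,d/J(0)$ as $d\to\infty$.*

*Proof.* For the first claim it suffices to show $J_\ell>(\ell/d)J_d$ for $0<\ell<d$. Indeed, then $\ell-\beta J_\ell<(\ell/d)(d-\beta J_d)$, so the optimal $\ell$ is $0$ or $d$.

If $\alpha=1$, then $q_\ell=a^{2\ell}\le1-\ell/d+(\ell/d)a^{2d}$. The inequality follows because $J$ is decreasing and strictly concave (Lemma 3.5).

In general $N_\ell\le(1-\alpha)^\ell$, so $q_\ell\to0$ exponentially. Since $J'$ is bounded near $0$, we get $J_\ell=J(0)-O(e^{-c\ell})$. Hence $\ell/J_\ell$ is unbounded and eventually strictly increasing. This gives the remaining claims. ∎

**Remark 2.** Fano's inequality gives the necessary condition $n\ge(1-o(1))\,d\log r!/J(0)$. Theorem 3.3 shows that a deep network nearly meets it. Without label noise, one sample per bit of the hypothesis is asymptotically enough.

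The transition in Theorem 3.3 is all-or-nothing. For $r=p$, no method beats a linear classifier with $(1-\varepsilon)n^*$ samples, while $(1+\varepsilon)n^*$ samples determine every connection.

### 3.3 Construction of the averaged networks

We need a description of what two wirings have in common. A *partial wiring* $P$ is a wiring in which some rows have been set to zero. For two partial wirings, let
$$M_0(P,\tilde P)=1,\qquad M_k(P,\tilde P)=p^{-1}\operatorname{Tr}(P_k^\top\tilde P_k)\,\kappa\big(M_{k-1}(P,\tilde P)\big).$$
Put $\phi_M(t)=\mathbb E\phi(t+\sqrt{1-M}\,g)$, and define $\psi_M$ likewise. The *averaged network* of $P$ starts from $h_0=e_0=x$. With $M=M_k(P,P)$, its $k$-th layer is
$$z_k=P_kh_{k-1},\qquad u_k=G_kz_k,\qquad h_k=\phi_M(u_k),\qquad e_k=\psi_M(u_k).$$
For $v=(v_0,\dots,v_d)\in(\mathbb R^p)^{d+1}$, let $F_{P,v}=\sum_{k=0}^d\langle v_k,e_k\rangle$.

For a full wiring, the averaged network is the original one. Expanding $h_k=aW_kh_{k-1}+be_k$ gives $f=F_{\Pi,v(\Pi)}$, where
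$$v_0(\Pi)=a^d(W_d\cdots W_1)^\top w,\qquad v_k(\Pi)=ba^{d-k}(W_d\cdots W_{k+1})^\top w .$$
Put $\omega_0=a^{2d}$ and $\omega_k=b^2a^{2(d-k)}$ for $k\ge1$. These weights sum to one. Let
$$\mathcal V=\{v:\ |v|\le2,\ \|v\|_\infty\le p^{-1/2}\log p\}.$$
A wiring is *regular* if $v(\Pi)\in\mathcal V$ and $\big||v_k(\Pi)|^2-\omega_k\big|\le p^{-1/3}$ for all $k$. Each multiplication by $W_k^\top$ produces conditionally i.i.d. Gaussian coordinates. Hence the true wiring is regular with probability $1-o(1)$.

The *agreement pattern* of $\tilde\Pi$ is $A=(A_1,\dots,A_d)$, where $A_k$ is the set of rows on which $\tilde\Pi_k$ and $\Pi_k$ agree. Its *overlap* $s\in[0,1]^d$ is given by $|A_k|=p-r+rs_k$. Let $\Pi^A$ be $\Pi$ with the rows outside $A$ set to zero, and let $\bar f_A=F_{\Pi^A,v(\Pi)}$. Define $M_0(s)=1$ and
$$M_k(s)=(1-\alpha+\alpha s_k)\kappa(M_{k-1}(s)),\qquad Q(s)=\sum_{k=0}^d\omega_k\lambda(M_k(s)),$$
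$$\Psi(s)=\sum_{k=1}^d(1-s_k)-\beta J(Q(s)).$$
Let $s^{(\ell)}=(1,\dots,1,0,\dots,0)$, with $\ell$ zeros. Then $Q(s^{(\ell)})=q_\ell$ and $\Psi(s^{(\ell)})=\ell-\beta J_\ell$.

### 3.4 Proof Sketch

The four lemmas below are proved in the appendix. "With high probability" means with probability $1-o(1)$. A tilde marks the quantities of a competing wiring.

#### 3.4.1 Proof sketch of Theorem 3.2

**Lemma 3.4 (Uniform Gaussian approximation).** *Fix $K$. With high probability, the following holds uniformly over partial wirings $P^1,\dots,P^K$ and $v^1,\dots,v^K\in\mathcal V$. The law of $(F_{P^i,v^i}(x))_{i\le K}$ is within $o(1)$, in the Lévy–Prokhorov metric, of the centered Gaussian law with covariance*
$$\Gamma_{ij}=\sum_{k=0}^d\lambda\big(M_k(P^i,P^j)\big)\langle v^i_k,v^j_k\rangle .$$

Suppose that $\Pi$ and $\tilde\Pi$ are regular, with agreement pattern $A$. Then $M_k$ equals $M_k(s)+o(1)$ on each of the pairs $(\Pi,\tilde\Pi)$, $(\Pi^A,\tilde\Pi)$, $(\Pi^A,\Pi)$ and $(\Pi^A,\Pi^A)$. Therefore, in the Gaussian limit,
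$$\operatorname{Var}f=\operatorname{Var}\tilde f=1,\qquad\operatorname{Var}\bar f_A=Q(s),\qquad f-\bar f_A\ \text{is independent of}\ (\bar f_A,\tilde f).\tag{1}$$
So each sample gives $J(Q(s))$ nats of evidence against $\tilde\Pi$. The function $\Psi$ balances this evidence against the number of competitors.

**Lemma 3.5.** *$J$ is continuous, strictly decreasing and strictly concave. Every maximizer of $\Psi$ on $[0,1]^d$ is one of the $s^{(\ell)}$.*

Let $L$ be the likelihood and $Z=\sum_{\tilde\Pi}L(\tilde\Pi)/L(\Pi)$. The posterior probability of the truth is $1/Z$. Let $Z_A$ be the part of the sum over regular wirings with pattern $A$.

**Lemma 3.6.** *For every $\varepsilon>0$, with high probability,*
$$Z_A\le e^{R(\Psi(s)+\varepsilon)}\ \text{ for all }A,\qquad Z\ge e^{R(\max\Psi-\varepsilon)}.$$

Thus the overlap of a posterior sample concentrates on the maximizers of $\Psi$.

#### 3.4.2 Proof sketch of Theorem 3.1

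Below the threshold $\max\Psi>0$, so the truth has negligible posterior probability. Above it, Lemma 3.6 excludes wirings with a positive fraction of wrong rows. It cannot exclude a single transposition, which is invisible in the Gaussian limit. The next lemma handles such errors.

**Lemma 3.7 (Local separation).** *For every $\varepsilon_0>0$ there are $c,\delta>0$ such that, with probability at least $1-\varepsilon_0-o(1)$, every wiring that differs from $\Pi$ in a total of $m\le\delta p$ rows satisfies*
$$\mathbb P_x(\operatorname{sign}f\ne\operatorname{sign}\tilde f)\ge c\sqrt{m/p}.$$

### 3.5 Approximation of the learning curve for small $\alpha$

Intermediate phases do occur. Let $\chi=\kappa'(1)>1$. Linearizing the recursion of Section 3.1 as $\alpha\to0$ gives
$$1-q_\ell\sim\alpha\sum_{i=1}^{\ell}(\chi^i-a^{2i}).$$
By (7) in the appendix, $J(q)$ is asymptotic to a multiple of $\sqrt{1-q}$ as $q\to1$. Take $d$ large and then $\alpha$ small. The ratio $J_{d-1}/J_d$ is then close to $\chi^{-1/2}$, which is less than $(d-1)/d$. So for some interval of $\beta$, the first layers are learned and the last ones are not.

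## 4 Comparison with Existing Bounds

Yang and Honorio (2020) study a linear network that generates the input from the label, with an unknown sign vector as well. Our model keeps their permutation family and changes the network around it. In this model their order $dr\log r$ is correct for recovery, and it is also necessary for prediction.

The standard bound for finite classes gives error $\varepsilon$ from $O(dr\log r/\varepsilon)$ samples. Even combined with Lemma 3.7, it yields exact recovery only at order $p^{3/2}\log p$.

For a single neuron with binary weights, a jump to perfect generalization was predicted by Györgyi (1990). The single-neuron learning curve was proved by Barbier et al (2019). For deep networks with unknown Gaussian weights, Camilli et al (2025) proved a conjecture of Cui et al (2023): with $o(p^{3/2})$ samples, the network is equivalent to a generalized linear model. Their result covers a regime before hidden features are learned.

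Barbier et al (2025) use the replica method at $n\asymp p^2$ and predict that learning spreads from the first layers to the last. For three or more hidden layers they assume $a=0$, which excludes tanh. Theorem 3.2 proves such an ordering for the permutation prior, at every depth and without that assumption. Park (2026) reassembles a trained network from shuffled layers, a related problem with a different unknown.

Sharp thresholds of this kind are known for sparse regression (Reeves et al, 2019) and for the single permutation in graph matching (Wu et al, 2022). The idea of conditioning on the part shared by two hypotheses, and the form of $\beta^*$ as a maximum of ratios, come from superposition coding and support recovery (Joseph and Barron, 2012), (Scarlett and Cevher, 2017). There the shared part is a partial sum. Here it has to be constructed, and Lemma 3.4 supplies the required independence. That lemma is a uniform, multilayer relative of the Gaussian equivalence theorems of Goldt et al (2022) and Hu and Lu (2023).

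## A Detailed proofs

### A.1 Some probabilistic facts

Positive constants $c,C$ do not depend on $p$ or on the wirings, and may change between lines. The symbol $\circ$ denotes the entrywise product.

A probability is *overwhelming* if it is at least $1-e^{-cp\log^2p}$. Such bounds survive a union over $e^{O(p\log p)}$ events, and hence over all $K$-tuples of partial wirings.

We have $\|G_k\|\le3$ with high probability, and $\|G_k\|\le\log p$ with overwhelming probability. Whenever we condition on $G_1,\dots,G_{k-1}$, we assume that their norms are at most $3$ and that the estimates already proved for them hold. We place no restriction on $G_k$. Then $z_k$ is an odd, $C$-Lipschitz function of $x$.

We use Gaussian concentration for Lipschitz functions and three other standard facts.

**(F1) Gaussian Poincaré inequality.** An odd function $F$ satisfies $\mathbb E_xF^2\le\mathbb E_x|\nabla F|^2$. In particular, $\mathbb E_x|Dz_k|^2\le C\|D\|_F^2$ for every matrix $D$.

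**(F2) Coupling.** In fixed dimension, centered Gaussian vectors with covariances $\Sigma_1,\Sigma_2$ can be coupled at mean squared distance at most $C\|\Sigma_1-\Sigma_2\|$.

**(F3) Kolmogorov–Rogozin inequality** (Rogozin, 1961). Suppose that the $X_j$ are independent, and that at least $N$ of them satisfy $\sup_y\mathbb P(|X_j-y|\le\rho_0)\le1-c$. Then, for $\rho\ge\rho_0$,
$$\sup_y\mathbb P\Big(\Big|\sum_jX_j-y\Big|\le\rho\Big)\le\frac{C\rho}{\rho_0\sqrt{cN}}.$$

We also need a truncated form of the Maurey–Pisier argument (Pisier, 1986).

**Lemma A.1.** *Let $G$ have i.i.d. $N(0,1/p)$ entries. Let $\mathcal S$ be a subspace of matrices, and let $G^\perp$ be the component of $G$ orthogonal to it. Let $Y(G)$ be bounded and locally Lipschitz, with gradient $\nabla Y$ along $\mathcal S$ satisfying $\mathbb E\|\nabla Y\|_F^2\le p^{C}$. Then, for $u,\Lambda>0$,*
$$\mathbb P\big(|Y-\mathbb E[Y\mid G^\perp]|>2u\big)\le2e^{-2pu^2/(\pi\Lambda)^2}+2p^{C/2}u^{-1}\,\mathbb P(\|\nabla Y\|_F>\Lambda)^{1/2}.$$

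*Proof.* Write $G=G^\perp+X$, and let $X^\circ$ be an independent copy of $X$. Put $G_\theta=G^\perp+X\sin\theta+X^\circ\cos\theta$. Then $G_\theta$ has the law of $G$ and is independent of its derivative $\dot G_\theta$. Moreover,
$$Y-\mathbb E[Y\mid G^\perp]=\mathbb E_{X^\circ}\int_0^{\pi/2}\langle\nabla Y(G_\theta),\dot G_\theta\rangle\,d\theta .$$
Split the integrand according to whether $\|\nabla Y(G_\theta)\|_F\le\Lambda$. By Jensen's inequality, the first part has moment generating function at most $\exp(t^2\pi^2\Lambda^2/8p)$. The Markov and Cauchy–Schwarz inequalities bound the second part. ∎

In every application below $\|\nabla Y\|_F\le p^C(1+\|G\|)$, so the moment condition holds.

### A.2 One hidden layer

The nonlinear part of a layer is insensitive to its weights, in the following sense.

**Lemma A.2.** *Let $z:\mathbb R^p\to\mathbb R^p$ be odd and $C$-Lipschitz, with $\mathbb E_x\big||z|^2/p-M\big|\le p^{-c}$ for some $M\in[0,1]$. There is $c_0\in(0,1/2)$, depending only on $c$, such that with overwhelming probability over $G$,*
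$$\big\|\langle v\circ\psi_M'(Gz),Dz\rangle\big\|_{L^2(x)}\le p^{-c_0}\|D\|_F$$
*for all matrices $D$ and all $v\in\mathbb R^p$ with $\|v\|_\infty\le p^{-1/2}\log p$.*

*Proof.* Let $\mu=\mathbb E_x\psi'_M(Gz)\in\mathbb R^p$, and let $z^\circ$ be $z$ evaluated at an independent input. By (F1), $\mathbb E\langle z,z^\circ\rangle^2\le Cp$. So the Gram matrix of $(z,z^\circ)/\sqrt p$ is within $p^{-c}$ of $MI_2$ in mean. Since $\mathbb E\psi'_M(\sqrt Mg)=\mathbb E\psi'(g)=0$, (F2) gives
$$\mathbb E|\mu|^2/p=\mathbb E\,\psi'_M((Gz)_1)\,\psi'_M((Gz^\circ)_1)\le p^{-c}.$$
By (F1), $|\mu|$ is $C$-Lipschitz in $G$ for the Frobenius norm. Hence $|\mu|+\|G\|\le p^{1/2-c}$ with overwhelming probability.

The function in the statement is odd in $x$. Its gradient is
$$(\nabla z)^\top\big[G^\top(v\circ\psi_M''(Gz)\circ Dz)+D^\top(v\circ\psi'_M(Gz))\big].$$
The first term has $L^2$ norm at most $C\|G\|\|v\|_\infty\|D\|_F$. By the Poincaré inequality, the second-moment matrix of $\psi'_M(Gz)$ has norm at most $|\mu|^2+C\|G\|^2$. So the second term has $L^2$ norm at most $C(|\mu|+\|G\|)\|v\|_\infty\|D\|_F$. Now apply (F1). ∎

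### A.3 General $d$ hidden layers

#### A.3.1 Proof of Lemma 3.4

**Step 1: inner products.** For fixed partial wirings $P,\tilde P$, we show by induction that, with overwhelming probability,
$$\mathbb E_x\big|\langle z_k,\tilde z_k\rangle/p-M_k(P,\tilde P)\big|\le p^{-c}.\tag{2}$$
For $k=1$, the normalized inner product has mean $M_1$ and variance $O(1/p)$.

Assume (2) at level $k$ for all pairs. Condition on $G_1,\dots,G_{k-1}$ and fix $x$. Then $\langle z_{k+1},\tilde z_{k+1}\rangle$ is a sum of products $h_{k,i}\tilde h_{k,j}$. Those with $i\ne j$ have mean zero, by oddness and independence of the rows. Exactly $\operatorname{Tr}(P_{k+1}^\top\tilde P_{k+1})$ of them have $i=j$.

The matrix of the values $M_k$ is positive semidefinite, by the Schur product theorem. If $(u_{k,i},\tilde u_{k,i})$ had exactly this covariance, a product with $i=j$ would have mean $\kappa(M_k(P,\tilde P))$. By (2) and (F2), the error in this mean averages to at most $p^{-c}$ over $x$.

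Each row of $G_k$ enters at most two products, so the normalized sum has variance at most $C(1+|x|^4/p^2)/p$. Hence the left side of (2) at level $k+1$ has mean at most $p^{-c}$. By (F1), its gradient in $G_k$ has norm at most $C\|G_k\|/\sqrt p$. Lemma A.1, with $\mathcal S$ the whole space, completes the induction.

**Step 2: characteristic functions.** Fix $t\in\mathbb R^K$, the $P^i$ and the $v^i$. Put
$$X_k=\sum_it_i\langle v_k^i,e_k^i\rangle,\qquad\sigma_k^2=\sum_{i,j}t_it_j\lambda(M_k(P^i,P^j))\langle v_k^i,v_k^j\rangle,$$
and let $Y_k=\mathbb E_xe^{\mathrm i(X_0+\dots+X_k)}$. We have $Y_0=e^{-\sigma_0^2/2}$.

Given $x$ and the earlier layers, $X_k$ is a sum of $p$ independent centered terms. Outside a set of $x$ of measure $o(1)$, its variance is $\sigma_k^2+o(1)$, by (2) and (F2). On the same set, the third absolute moments sum to $O(p^{-1/2}\log p)$. Lyapunov's central limit theorem gives
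$$\mathbb E_{G_k}Y_k=e^{-\sigma_k^2/2}Y_{k-1}+o(1).$$

The derivative of $X_k$ in a direction $D$ is a combination of $K$ functions of the kind bounded in Lemma A.2. So $\|\nabla Y_k\|_F\le Cp^{-c_0}$ with overwhelming probability. Apply Lemma A.1 to the real and imaginary parts, with $u=p^{-c_0/2}$. We obtain $Y_d=e^{-t^\top\Gamma t/2}+o(1)$ with overwhelming probability.

Take a union bound over the partial wirings and over a $p^{-1}$-net of $\mathcal V$. The net has size $e^{O(p\log p)}$. By (F1), $\|F_{P,v}-F_{P,\tilde v}\|_{L^2}\le C|v-\tilde v|$, so the estimate extends to all of $\mathcal V$. All the laws have bounded second moments. They are therefore tight, and their characteristic functions are equicontinuous. The lemma follows. ∎

#### A.3.2 Proof of Lemma 3.7

Replacing $G_k$ by $G_k\Pi_k$, we may assume that $\Pi$ is the identity, so $z_k=h_{k-1}$. Suppose that $\tilde\Pi_k$ moves $m_k$ coordinates. Put
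$$t_k=\sqrt{(m_1+\dots+m_k)/p},\qquad t=t_d,\qquad\Delta=f-\tilde f .$$
We may assume $p^{-1/2}\le t\le\sqrt\delta$. At most $(dp^2)^m$ wirings move a total of $m$ coordinates.

Let $c_0$ be an exponent for which Lemma A.2 applies to the last layer of every wiring, and put $\tau=t^{c_0}$. In each step, $\delta$ is taken small enough in terms of the constants already chosen.

**Step 1: upper bounds.** By (2) and Gaussian concentration, $|z_k|/\sqrt p\in[1/2,2]$ outside a set of $x$ of measure $e^{-cp}$. By (F1), every coordinate of $h_k$ has bounded second moment. Since
$$z_k-\tilde z_k=(I-\tilde\Pi_k)h_{k-1}+\tilde\Pi_k(h_{k-1}-\tilde h_{k-1}),$$
induction gives
$$\mathbb E_x|z_k-\tilde z_k|^2+\mathbb E_x|h_k-\tilde h_k|^2\le Cpt_k^2.\tag{3}$$

Let $\rho_k=\partial f/\partial h_k$, so that $\rho_d=\tilde\rho_d=w$ and $\rho_0=\nabla f$. Then
$$\rho_{k-1}-\tilde\rho_{k-1}=(I-\tilde\Pi_k^\top)\rho_{k-1}+\tilde\Pi_k^\top G_k^\top\big[(\phi'(u_k)-\phi'(\tilde u_k))\circ\rho_k+\phi'(\tilde u_k)\circ(\rho_k-\tilde\rho_k)\big].$$
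Each coordinate of $\rho_k$ is the inner product of $w$ with an independent vector of bounded norm. Let $\nu=3/c_0$. By the Khintchine and Markov inequalities, outside an event of probability $\varepsilon_0$,
$$p^{-1}\sum_j\mathbb E_x|\sqrt p\,\rho_{k,j}|^{2\nu}\le C\quad\text{for all }k.$$
This event concerns only the true wiring.

Apply Hölder's inequality to the first two terms of the recursion. The first involves only $m_k$ coordinates. For the second, use (3) and $|\phi'(u)-\phi'(\tilde u)|\le C\min(1,|u-\tilde u|)$. Both terms have mean square at most $Ct^{2(1-1/\nu)}$. Therefore
$$\mathbb E_x|\nabla\Delta|^2\le Ct^{2-2c_0/3}.\tag{4}$$

**Step 2: a permutation moves the hidden vector.** Fix $\varepsilon>0$, and let $\vartheta$ be a bounded Lipschitz function on $\mathbb R^2$. For $i\ne j$, the quantity $\mathbb E_x\vartheta(u_{k,i},u_{k,j})$ is $C$-Lipschitz in $G_k$. By (2), its mean tends to the standard Gaussian integral of $\vartheta$. Concentration and a union bound give convergence for all pairs at once.

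Since $\phi'\ne0$ almost everywhere, $\phi(g)$ has no atoms. So there is $c>0$ such that, with high probability,
$$\mathbb P_x(|h_{k,i}-h_{k,j}|\le c)\le\varepsilon\quad\text{for all }k\text{ and all }i\ne j.$$
For $k=0$ this is immediate. By Markov's inequality, $|\tilde\Pi_{k+1}h_k-h_k|\ge c\sqrt{m_{k+1}/2}$ outside a set of measure $2\varepsilon$.

If $|\hat h|=|h|$ and $|\hat h-h|\le|h|$, then $\operatorname{dist}(\hat h,\mathbb Rh)\ge|\hat h-h|/2$. Hence, outside a set of measure $3\varepsilon$,
$$\operatorname{dist}(\tilde\Pi_{k+1}h_k,\mathbb Rh_k)\ge c\sqrt{m_{k+1}}.\tag{5}$$

**Step 3: later layers cannot undo the change.** We show by induction on $k$ that for every $\varepsilon>0$ there are $c,\delta>0$ such that, with high probability, for all $\tilde\Pi$ with $m\le\delta p$,
$$\mathbb P_x\big(\operatorname{dist}(\tilde z_k,\mathbb Rz_k)\ge c\sqrt p\,t_k\big)\ge1-\varepsilon.\tag{6}$$
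The case $k=1$ is (5).

If $m_{k+1}\ge Bpt_k^2$ for a large enough constant $B$, the claim at level $k+1$ follows from (5), (3) and Markov's inequality. So assume $t_{k+1}\le\sqrt{B+1}\,t_k$ and $t_k>0$.

Condition on $G_1,\dots,G_{k-1}$. For fixed $x$, the points
$$X_i=\big(u_{k,i},\,(\tilde u_{k,i}-u_{k,i})/t_k\big)\in\mathbb R^2$$
are i.i.d. Gaussian. By (3) and (6), the eigenvalues of their covariance lie in $[c,C]$ outside a set of $x$ of measure $2\varepsilon$.

Choose $u_*$ with $\phi(u_*)\phi'(u_*)\ne0$, and take small discs around $(u_*,1)$ and $(u_*,-1)$. If $X_i$ lies in either disc, then $|\tilde h_{k,i}-h_{k,i}|\ge ct_k$. The ratio $(\tilde h_{k,i}-h_{k,i})/h_{k,i}$ has opposite signs on the two discs. So for every scalar $\xi$, one of the discs forces $|\tilde h_{k,i}-\xi h_{k,i}|\ge ct_k$.

It remains to show that both discs contain many points. Let $\vartheta$ be a Lipschitz bump supported in one of them, and put $U(x)=p^{-1}\sum_i\vartheta(X_i)$. On the good set of $x$, we have $\mathbb E_{G_k}U\ge2c_1$ for a constant $c_1>0$. The quantity $\mathbb E_x|U-\mathbb E_{G_k}U|$ has mean $O(p^{-1/2})$. By (F1), it is $C/(t_k\sqrt p)$-Lipschitz in $G_k$. It therefore exceeds $\varepsilon c_1$ with probability at most
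$$e^{-cp^2t_k^2}=e^{-cp(m_1+\dots+m_k)}.$$
These probabilities sum to $o(1)$ over $(\tilde\Pi_1,\dots,\tilde\Pi_k)$.

So, outside a set of $x$ of measure $4\varepsilon$, each disc contains at least $c_1p$ points. The next permutation moves at most $\delta p\le c_1p/2$ coordinates. The unmoved ones give $|\tilde z_{k+1}-\xi z_{k+1}|\ge c\sqrt p\,t_k$ for every $\xi$. Since $\varepsilon$ was arbitrary, (6) follows at level $k+1$.

**Step 4: a joint small-ball bound.** We claim that for every $\varepsilon>0$ there are $\varsigma\in(0,1)$ and $\delta>0$ such that, with high probability, for all $\tilde\Pi$ with $0<m\le\delta p$,
$$\mathbb P_x(|f|\le\tau,\ |\Delta|\le\varsigma t)\le\varepsilon\tau.\tag{$*$}$$

Condition on $w$ and absorb its signs into the rows of $G_d$, so that $w_i=p^{-1/2}$. Group the rows into triples. Let $\mathcal S$ consist of the matrices whose rows sum to zero in each triple and whose leftover rows vanish. Then $w^\top D=0$ for $D\in\mathcal S$. Condition on the earlier layers and on $G_d^\perp$, whose norm is at most $3$ whenever that of $G_d$ is. Write $z=z_d$.

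Fix $x$ with $|z|/\sqrt p\in[1/2,2]$. On the $j$-th triple, $u_d$ equals $o_j\mathbf 1+\sigma\zeta_j$. Here $\sigma=|z|/\sqrt p$, and the $\zeta_j$ are independent standard Gaussian vectors in the plane $\mathbf 1^\perp\subset\mathbb R^3$. Since $\sum_jo_j^2\le Cp$, at least half of the offsets $o_j$ are bounded by a constant.

For any $o$ and any $\sigma>0$, the function $\zeta\mapsto\sum_{i=1}^3\phi(o+\sigma\zeta_i)$ is nonconstant on $\mathbf 1^\perp$. Otherwise $\phi'$ would take the same value at any two points. By compactness in $(o,\sigma)$, (F3) applies and gives
$$\mathbb P(|f(x)|\le2\tau)\le C_0\tau,$$
with $C_0$ independent of $\varepsilon$.

By (3) and (6), outside a set of $x$ of measure $\varepsilon/(8C_0)$, we can write $\tilde z=\xi z+z^\perp$ with $z^\perp\perp z$, $|\xi-1|\le1/2$ and $\hat t:=|z^\perp|/\sqrt p\in[ct,Ct]$. Fix such an $x$ and condition on all the $\zeta_j$. This determines $f(x)$.

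On the $j$-th triple, $\tilde u_d$ equals $\bar u_j+\hat t\,\tilde\zeta_j$. Here $\bar u_j=\tilde o_j\mathbf 1+\xi\sigma\zeta_j$, and the $\tilde\zeta_j$ are fresh Gaussian vectors. By the same compactness argument and a Chernoff bound, except with probability $e^{-cp}$, at least $cp$ triples have $\operatorname{dist}(\phi'(\bar u_j),\mathbb R\mathbf 1)\ge c$. Such a triple contributes
$$\text{const}+\hat t\,\langle\phi'(\bar u_j),\tilde\zeta_j\rangle+O(\hat t^2|\tilde\zeta_j|^2)$$
to $\sqrt p\,\tilde f$. So (F3), with $\rho_0=c\hat t$, bounds the conditional probability of $|\Delta|\le2\varsigma t$ by $C(\varsigma+p^{-1/2})$.

Let $\vartheta$ be Lipschitz with $1_{[-1,1]}\le\vartheta\le1_{[-2,2]}$, and put $Y=\mathbb E_x\,\vartheta(f/\tau)\,\vartheta(\Delta/(\varsigma t))$. For small $\varsigma$, the preceding bounds give $\mathbb E[Y\mid G_d^\perp]\le\varepsilon\tau/2$.

Since $w^\top D=0$, the derivative of $f$ in a direction $D\in\mathcal S$ is $b\langle w\circ\psi'(u_d),Dz\rangle$. The same holds for $\tilde f$. Lemma A.2 gives $\|\nabla Y\|_F\le Cp^{-c_0}/t$ with overwhelming probability. By Lemma A.1 and $\tau^2\ge p^{-c_0}$, the probability that $Y>\varepsilon\tau$ is at most
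$$2\exp(-cp\,\tau^2t^2p^{2c_0})+e^{-cp\log^2p}\le2\exp(-cmp^{c_0})+e^{-cp\log^2p}.$$
A union bound over $\tilde\Pi$ proves $(*)$.

**Step 5: from outputs to labels.** Let $x_\theta=x\cos\theta+x^\circ\sin\theta$, where $x^\circ$ is an independent input. Each $x_\theta$ is standard Gaussian.

Let $f_j$ be the degree-$j$ Hermite component of $f$. The process $f(x_\theta)$ has covariance $\sum_j\|f_j\|^2\cos^j\theta$. Hence
$$\mathbb E\big(\partial_\theta^2f(x_\theta)\big)^2=\sum_j(3j^2-2j)\|f_j\|^2=3\,\mathbb E\|\nabla^2f\|_F^2+\mathbb E|\nabla f|^2 .$$
This is bounded, because $\nabla^2f=\sum_k(\nabla u_k)^\top\operatorname{diag}(\phi''(u_k)\circ\rho_k)\nabla u_k$. The same holds for $\tilde f$.

So there is $B_0\ge1$, depending only on $\phi$ and $d$, such that the following holds with probability at least $3/4$. Both $f(x_\theta)$ and $\tilde f(x_\theta)$ are $B_0$-Lipschitz in $\theta$, and, by (4), $\int_0^{2\pi}(\partial_\theta\Delta(x_\theta))^2d\theta\le Ct^{2-2c_0/3}$. We work on this event.

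By oddness, $f+\tilde f$ vanishes at some $x_{\theta_*}$. There $f=-\tilde f=\Delta/2$. Suppose that $|\Delta(x_{\theta_*})|\le\varsigma t/2$. For $|\theta-\theta_*|\le\tau/(2B_0)$, we then have $|f|\le\tau$. By the Cauchy–Schwarz inequality we also have
$$|\Delta|\le\varsigma t/2+Ct^{1+c_0/6}\le\varsigma t.$$
By $(*)$ and Fubini's theorem, this case has probability at most $2\pi B_0\varepsilon$. Take $\varepsilon=1/(8\pi B_0)$.

Thus, with probability at least $1/2$, the outputs at $x_{\theta_*}$ have opposite signs and magnitude at least $\varsigma t/4$. Their signs then differ for $|\theta-\theta_*|<\varsigma t/(4B_0)$. Averaging over $\theta$ gives $\mathbb P_x(\operatorname{sign}f\ne\operatorname{sign}\tilde f)\ge\varsigma t/(8\pi B_0)$. ∎

### A.4 Proof of main theorems

#### A.4.1 Proof of Lemma 3.5

Let $B$ be a Brownian motion, $\gamma=1-2\eta$ and $\mu(z)=2\Phi(z)-1$. The process $\mu(B_q/\sqrt{1-q})$ is the martingale $\mathbb E[\operatorname{sign}B_1\mid B_q]$. Itô's formula gives
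$$J'(q)=-\frac{2\gamma^2}{1-q}\,\mathbb E\frac{\Phi'(X)^2}{1-\gamma^2\mu(X)^2},\qquad X\sim N\Big(0,\frac q{1-q}\Big).$$
Absorbing $\Phi'(X)^2$ into the Gaussian density yields
$$J'(q)=-\frac{\gamma^2}{\pi\sqrt{1-q^2}}\ \mathbb E\frac1{1-\gamma^2\mu\big(g\sqrt{q/(1+q)}\big)^2}.\tag{7}$$
The expectation is increasing in $q$, and it is bounded because $q/(1+q)\le1/2$. So $J'$ is negative and strictly decreasing. Continuity at $1$ follows from dominated convergence.

The function $Q$ is convex and nondecreasing in each coordinate, so $\Psi$ is convex in each coordinate. It is not constant along any coordinate segment. If it were, $Q$ would be strictly increasing there, and $J\circ Q$ would be strictly concave rather than affine. Hence every maximizer is a vertex.

Suppose that a vertex has $s_k=0$ and $s_{k+1}=1$.

*Case 1: $\alpha=1$.* Then $M_j=0$ for all $j\ge k$. Setting $s_{k+1}=0$ leaves $Q$ unchanged and increases $\Psi$.

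*Case 2: $\alpha<1$.* Let $y=\kappa(M_{k-1})>0$. Swapping $s_k$ and $s_{k+1}$ changes $(M_k,M_{k+1})$ from $\big((1-\alpha)y,\kappa((1-\alpha)y)\big)$ to $\big(y,(1-\alpha)\kappa(y)\big)$. Both entries strictly increase, because $\kappa$ is strictly convex and $\kappa(0)=0$. So do all later $M_j$, and hence so do $Q$ and $\Psi$.

In neither case is the vertex a maximizer. ∎

#### A.4.2 Proof of Lemma 3.6

Write $p(y\mid f)$ for the label channel. For $q<1$ and small $\varepsilon$, let
$$T(y\mid\bar f)=\mathbb E\,p\big(y\mid\bar f+\sqrt{1-q}\,g\big),\qquad T^\varepsilon=(1-\varepsilon)T+\varepsilon/2 .$$
The functions averaged below are bounded, and they are almost surely continuous under the limiting Gaussian laws. Passing to subsequences shows that Lemma 3.4 applies to them uniformly.

**Upper bound.** Condition on the known weights and a regular $\Pi$. At most $e^{R\sum_k(1-s_k)}$ wirings have pattern $A$. There are at most $2^{dp}=e^{o(n)}$ patterns.

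First suppose $\sum_k(1-s_k)\le\delta$. Since $\mathbb EL(\tilde\Pi)/L(\Pi)\le1$, Markov's inequality gives $Z_A\le e^{R(\delta+o(1))}$ for all such $A$. This suffices for small $\delta$, because $\Psi$ is continuous and vanishes at $(1,\dots,1)$.

For the other patterns, $q=Q(s)$ is bounded away from $1$. Let $T_A=\prod_{i\le n}T^\varepsilon(y_i\mid\bar f_A(x_i))$. By (1), every regular $\tilde\Pi$ with pattern $A$ satisfies
$$\mathbb E_{x,y}\frac{p(y\mid\tilde f)}{T^\varepsilon(y\mid\bar f_A)}=\mathbb E_x\sum_y\frac{T(y\mid\bar f_A)\,p(y\mid\tilde f)}{T^\varepsilon(y\mid\bar f_A)}+o(1)\le\frac1{1-\varepsilon}+o(1).$$
By Markov's inequality, with high probability and for all such $A$,
$$Z_A\,L(\Pi)/T_A\le e^{R\sum_k(1-s_k)+3\varepsilon n}.$$

The variable $\log\big(p(y\mid f)/T^\varepsilon(y\mid\bar f_A)\big)$ is almost surely bounded. By (1), its mean is $J(q)+\mathbb E\,\mathrm{KL}(T\|T^\varepsilon)+o(1)$, and the divergence lies in $[0,2\varepsilon]$. Hoeffding's inequality gives, with high probability and for all such $A$,
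$$\big|\log(L(\Pi)/T_A)-nJ(q)\big|\le3\varepsilon n.\tag{8}$$
Combining the last two displays and shrinking $\varepsilon$ proves the upper bound.

**Lower bound.** We have $Z\ge1$, so by Lemma 3.5 it suffices to treat $s^{(\ell)}$ with $\ell\ge1$. Let $A$ be the pattern with this overlap. The function $\bar f_A$ depends on the last $\ell$ permutations only through $v(\Pi)$.

Round $v(\Pi)$ to a $(1/\log p)$-net $\mathcal N\subset\mathcal V$, which has size $e^{o(R)}$. Rounding does not change the Gaussian limit, so (8) still holds.

Now condition only on the known weights and the inputs. Each choice of $(\Pi_1,\dots,\Pi_{d-\ell})$ and of a net point gives one probability distribution $T_A$ on label vectors. For each label vector, at most $e^\Lambda$ wirings have posterior probability at least $e^{-\Lambda}$. Summing over wirings and label vectors,
$$\mathbb P\big(Z\le e^\Lambda,\ L(\Pi)\le e^{n(J_\ell+3\varepsilon)}T_A\big)\le(r!)^{-d}\,(r!)^{d-\ell}\,|\mathcal N|\,e^{\Lambda+n(J_\ell+3\varepsilon)}.$$
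This tends to zero for $\Lambda=R(\ell-\beta J_\ell-4\beta\varepsilon)$. ∎

#### A.4.3 Proof of Theorem 3.1

Let $\tilde\Pi$ be a sample from the posterior. Jointly with the known weights, it has the same law as $\Pi$. It is therefore regular with high probability. The regular wirings with pattern $A$ have posterior mass $Z_A/Z$. So Lemma 3.6 shows that
$$\text{the distance from the overlap of }\tilde\Pi\text{ to }\arg\max\Psi\text{ tends to }0\text{ in probability.}\tag{9}$$

Suppose $\beta<\beta^*$. Then $\max\Psi>0$, so $Z\to\infty$ in probability. Every decoder satisfies $\mathbb P(\hat\Pi=\Pi,\ Z\ge u)\le1/u$ for every $u>0$. Hence $\xi_1\to1$.

Suppose $\beta>\beta^*$. Then $(1,\dots,1)$ is the only maximizer. By (9), $\tilde\Pi$ has at most $\delta p$ wrong rows with high probability, for any fixed $\delta>0$.

The posterior probability of a fixed wiring is at most the square root of its likelihood ratio. If its labels differ from the true ones with probability $\theta$, this square root has mean
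$$\Big(1-\big(1-2\sqrt{\eta(1-\eta)}\big)\theta\Big)^n.$$
Lemma 3.7 therefore gives
$$\mathbb P(\tilde\Pi\ne\Pi)\le\varepsilon_0+o(1)+\sum_{1\le m\le\delta p}(dp^2)^me^{-cn\sqrt{m/p}}.$$
In this range $n\sqrt{m/p}\ge c\,\delta^{-1/2}m\log p$, so the sum is $o(1)$ once $\delta$ is small. Since $\varepsilon_0$ is arbitrary, posterior sampling has $\xi_1\to0$. Maximum likelihood does at least as well. ∎

#### A.4.4 Proof of Theorem 3.2

Irregular wirings have posterior mass $o(1)$ in probability. So Lemma 3.6 gives $R^{-1}\log Z\to\max\Psi$ in probability. Since $Z\ge1$ and $\mathbb P(\log Z>d\log r!+u)\le e^{-u}$, the means converge too. The mutual information equals $d\log r!-\mathbb E\log Z$, which proves the formula.

If $\ell=0$, the remaining claims follow from Theorem 3.1. Suppose $\ell\ge1$, and let $A$ be the pattern with overlap $s^{(\ell)}$.

Part 2 is (9). For part 3, fix a row. Given the data, a decoder guesses it with probability at most the largest posterior probability of its values. A posterior sample guesses it with probability at least the square of that number. Part 3 follows from (9) and Jensen's inequality.

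For the lower bound in part 1, draw an odd number $K$ of independent posterior samples, with outputs $f^1,\dots,f^K$. By Hoeffding's inequality, the majority vote of their signs has risk within $K^{-1/2}$ of the Bayes classifier.

By (9) and Lemma 3.4, $f-\bar f_A$ is asymptotically Gaussian with variance $1-q_\ell$ and independent of $(\bar f_A,f^1,\dots,f^K)$. In that limit, the best guess of $\operatorname{sign}f$ from these variables is $\operatorname{sign}\bar f_A$. It errs with probability $\pi^{-1}\arccos\sqrt{q_\ell}$. The excess risk is $1-2\eta$ times this error. Letting $K\to\infty$ gives the lower bound.

For the upper bound, set aside $\lceil p\sqrt{\log p}\rceil=o(n)$ samples, and draw a posterior sample $\tilde\Pi$ from the others. Consider the classifiers $\operatorname{sign}F_{\tilde\Pi^A,v}$ with $v$ free. They have VC dimension at most $(d+1)p$. So empirical risk minimization on the reserved samples comes within $o(1)$ of the best of them.

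By (9) and Lemma 3.4, the choice $v=v(\Pi)$ gives a function whose variance, and whose covariance with $f$, both tend to $q_\ell$. Its excess risk tends to $\frac{1-2\eta}{\pi}\arccos\sqrt{q_\ell}$ when $q_\ell>0$. When $q_\ell=0$, a random guess attains this value. ∎
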